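# The Price of Anchoring in Dynamic Appointment Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract— A warning schedule asks each customer to arrive a fixed lead time $T$ after a chosen point in an earlier job. This absorbs delays, but it also copies the randomness of earlier jobs into later arrivals. We determine the net effect, optimized over all anchors and warning times, as the ratio $p$ of the idle cost rate to the wait cost rate tends to infinity. We assume no overtime cost and nonconstant iid durations with mean $\mu$ and a finite moment of order above two. In sessions much longer than $T$ and $\mu p$, the ratio of the best warning cost to the best static cost tends to an explicit function of $T/(\mu p)$ that does not depend on the distribution. This function crosses 1 at about $0.698$ and increases to $\sqrt2$. If $T\gg\mu p$ and the session lasts an integer number $r$ of lead times, the limit is given by the top eigenvalue of a Wishart matrix and exceeds 1 for all $r\ge2$. If the distribution may vary with $p$, the ratio is unbounded, even with mean 1 and variance at most 1. In particular, warning schedules do not outperform static ones at every lead time, which answers a question of Cheng, Chandrasekher and Walrand.**

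## I. Introduction

An agent serving a sequence of customers can tie their arrivals either to the clock or to the progress of the work. Cheng, Chandrasekher and Walrand [4] proposed a simple way to do the latter. Each customer is anchored to one earlier job, is notified during that job, and arrives a lead time $T$ later. When the agent falls behind, later appointments move back automatically. However, the arrivals now repeat, $T$ time units later, the irregularities of earlier service, and those arrivals anchor further ones. We ask how much this echo costs, and whether a careful choice of anchors can suppress it.

### A. Our Contribution

We compare the best warning schedule with the best static schedule for $n$ iid jobs without overtime cost. Let $\mu$ be the mean duration and $p$ the ratio of the idle cost rate to the wait cost rate. In the first two results the distribution is fixed, is nonconstant, and has a finite moment of order above two, and $p\to\infty$.

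1) **Long Sessions:** If $n\mu\gg T+\mu p$ and $T/(\mu p)\to\tau$, the cost ratio tends to a function $\rho(\tau)$ that increases from 0 to $\sqrt2$. Warnings stop paying off at $T\approx0.698\,\mu p$, whatever the variance (Theorem 1).

2) **Sessions of $r$ Lead Times:** If $T\gg\mu p$ and $n\mu/T$ tends to a positive integer $r$, the ratio tends to $\sqrt{\mathbb E\Lambda_r/(2r)}$, where $\Lambda_r$ is the top eigenvalue of a real Wishart matrix. A single echo, $r=2$, already costs a factor $\sqrt5/2$ (Theorem 2).

3) **Worst Case:** No constant bounds the ratio over all iid instances with mean 1 and variance at most 1 (Theorem 3).

In the first two settings it is asymptotically optimal to notify customer $j$ when job $j-k$ starts, for an explicit $k$. There, the exponential search over anchors in [4] gains nothing to first order.

Our main tool is a lower bound valid for every choice of anchors and warning times. All results concern the schedules of [4]; an unrestricted adaptive policy can always imitate a static one.

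### B. Related Work

Cheng et al. [4] prove that warnings are at least as good as static appointments for independent durations and no overtime cost when $T$ is at most the $1/(1+p)$-quantile of the durations. They note that the same holds when $T$ exceeds the whole session, and they leave the other lead times open. Their quantile decreases with $p$, whereas the threshold found here grows linearly in $p$. Mahes et al. [10] study a different dynamic scheme by dynamic programming. Armony, Atar and Honnappa [1] study static schedules on the diffusion scale.

The closest work is in inventory theory. For exponential durations, notifying a new customer at each completion is the base-stock policy of the lost-sales model with Poisson demand. Reiman [13] compared this policy with equally spaced orders as the lead time and the penalty grow together (see also Xin [15]). For those two stationary policies and that distribution, the formula for $\rho$ and the break-even constant go back to his analysis. Hu [8] recently proved that base stock is within a tight factor $\sqrt2$ of optimal in the same Poisson model, for all parameters. These results rest on Erlang's loss formula. Theorem 1 covers general durations and all warning schedules, including nonstationary ones. Theorem 2 treats finite sessions, and Theorem 3 shows that no guarantee like Hu's holds uniformly over distributions.

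Our proofs use the link between tandem queues and last-passage percolation [2], [7], together with results from [3], [5], [6], [11], stated below. Averaging a nonstationary policy by Jensen's inequality is an idea used for lost sales by Xin and Goldberg [16]. The added difficulty here is that changing the anchors changes the precedence graph, and the cost is not convex even in the warning times.

### C. Paper Organization

Section II defines the model and bounds the cost of shift schedules from above. Section III bounds the cost of every warning schedule from below. Section IV combines these bounds into the three theorems.

## II. Shift Schedules

Jobs $1,\dots,n$ are served in order and have iid durations $X_j\ge0$. Customer $j$ arrives at time $R_j$ and starts service at time $S_j$, where
$$S_1=R_1=0,\qquad S_j=\max(R_j,\,S_{j-1}+X_{j-1}).$$
We choose units so that $\mathbb EX_j=1$ and waiting costs 1 per unit time. Write $\xi_j=X_j-1$ and $\sigma^2=\operatorname{Var}X_j$. The cost of a schedule is
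$$C=\sum_{j=2}^n\mathbb E(S_j-R_j)+p\sum_{j=2}^n\mathbb E(S_j-S_{j-1}-X_{j-1}).$$

A *static schedule* has deterministic $R_j\ge0$. A *warning schedule* with lead time $T>0$ consists of a nondecreasing *K-mapping*, with $1\le K(j)<j$, and *warning times* $w_j$. It sets
$$R_j=S_{K(j)}+\min(X_{K(j)},w_j)+T .$$
As in [4], we require $w_j\ge0$ if $K(j)>1$, and $w_j\ge-T$ if $K(j)=1$. The infima of $C$ over the two classes are $OPT_{static}$ and $OPT_{dynamic}$.

Except in Lemma III.2 and Theorem 3, we assume:

**(H)** The law of $X_j$ is fixed, $\sigma>0$, and $\mathbb EX_j^\nu<\infty$ for some $\nu>2$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $h=\phi/\Phi$. Define $\rho(0)=0$, $\rho(\infty)=\sqrt2$, and
$$\rho(\tau)=\frac1{\sqrt2}\inf_{b\in\mathbb R}\Big[\sqrt\tau\,\big(b+h(b)\big)+\frac{h(b)}{\sqrt\tau}\Big],\qquad 0<\tau<\infty .$$
Let $\Lambda_r$ be the largest eigenvalue of $\mathbf A^{\mathsf T}\mathbf A$, where $\mathbf A$ is an $(r+1)\times r$ matrix of independent standard normals.

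We use three known facts. In them, $B_1,B_2,\dots$ are independent standard Brownian motions, $0=t_0\le\dots\le t_r$, and $\Delta_m=B_m(t_m)-B_m(t_{m-1})$.

**(F1)** Let $L_r(t)$ be the maximum of $\sum_m\Delta_m$ subject to $t_r=t$. Then $L_r(1)$ is distributed as the top eigenvalue of an $r\times r$ GUE matrix [3]. Hence $\mathbb EL_r(r)/r\to2$.

**(F2)** Let
$$\Psi(a_1,\dots,a_r)=\mathbb E\sup_{t_1,\dots,t_r}\sum_{m=1}^r\big[\sigma\Delta_m-a_m(t_m-t_{m-1})\big].$$
For positive $a_m$, the supremum has the law of $\sup_t\lambda_{\max}(\sigma\mathbf H(t)-t\operatorname{diag}(a_1,\dots,a_r))$, where $\mathbf H$ is a Hermitian Brownian motion. Thus $\Psi$ is symmetric. Moreover, $\Psi(a,\dots,a)=\sigma^2\mathbb E\Lambda_r/(4a)$. See [5, Proposition 5], which builds on [12].

**(F3)** Put iid copies of $X_1$ on the sites of $\mathbb Z^2$. Under (H), the largest weight of an up-right path in a $\lfloor Nx\rfloor\times\lfloor Ny\rfloor$ box, divided by $N$, converges almost surely to a finite homogeneous function $g(x,y)$. As $y\downarrow0$, $g(1,y)=1+2\sigma\sqrt y+o(\sqrt y)$ [11].

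**Definition II.1** (Shift schedule)**.** *For an integer $k\ge1$, set $K(j)=\max(1,j-k)$ and $w_j=\min(0,(j-1)T/k-T)$. Write $d=T-k$ and $\delta=d/k$.*

The first $k+1$ customers thus arrive at spacing $1+\delta$, and every later customer is notified when job $j-k$ starts. Put $D_j=S_j-(j-1)(1+\delta)$ for $j\ge1$, and $D_j=0$ for $j\le0$. For $j\ge2$,
$$D_j=\max(D_{j-1}+\xi_{j-1}-\delta,\;D_{j-k}),\qquad S_j-R_j=D_j-D_{j-k}.$$
The waiting times telescope, and the total idle time is $S_n-\sum_{j<n}X_j$. Therefore
$$C=p(n-1)\delta+p\,\mathbb ED_n+\sum_{j=n-k+1}^n\mathbb ED_j. \tag{1}$$

Unrolling the recursion shows that $D_j$ is the largest gain of a *backward walk* from $j$. A service step $i\to i-1$ gains $\xi_{i-1}-\delta$, an anchor step $i\to i-k$ gains 0, and the walk stops at its first index $\le1$.

### A. Lead Times of Order at Most $p$

Call a set of $k$ consecutive indices a *window*, and give it the value $d-\sum\xi_l$, summed over the window. Let $Q(m)$ be the largest total value of a possibly empty family of disjoint windows in $\{1,\dots,m\}$, and let $q(m)=\mathbb EQ(m)$.

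Since $q$ is superadditive, $\theta:=\lim q(m)/m=\sup q(m)/m$ exists. Grouping windows by the block of length $m$ that contains their first index gives $q(Nm)\le Nq(m+k)$. Hence
$$q(m)\le\theta m\le q(m+k). \tag{2}$$
Packing adjacent windows shows that $\theta\ge\delta$.

The Brownian analogue of $Q$ is
$$P_b(A)=\sup\sum_i\big[-b-B_1(x_i+1)+B_1(x_i)\big],$$
where $A$ is an integer and the supremum is over families of intervals $[x_i,x_i+1]\subset[0,A]$ with disjoint interiors.

**Lemma II.2.** *For every real $b$, $\mathbb EP_b(A)/A\to h(b)$ as $A\to\infty$. If $k\to\infty$ and $d/(\sigma\sqrt k)\to-b$, then $\sqrt k\,\theta/\sigma\to h(b)$.*

*Proof.* The functional defining $P_b(A)$ is Lipschitz in $b$ and in the uniform norm of the path. Applied to the rescaled step function of partial sums, with parameter $-d/(\sigma\sqrt k)$, it equals $Q(Ak)/(\sigma\sqrt k)$. Donsker's theorem and Doob's inequality give $q(Ak)/(\sigma\sqrt k)\to\mathbb EP_b(A)$.

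By (2), every limit point $z$ of $\sqrt k\,\theta/\sigma$ satisfies $\mathbb EP_b(A)\le Az\le\mathbb EP_b(A+1)$ for all $A$. So $\sqrt k\,\theta/\sigma$ and $\mathbb EP_b(A)/A$ have a common limit, which does not depend on the law of $\xi$.

We compute this limit for $\xi_l=\chi_l-\frac12$, where the $\chi_l$ are fair bits, choosing $d$ so that $m=k/2+d$ is an integer in $[1,k]$. The sequence $Y_j=\chi_1+\dots+\chi_j+Q(j)$ satisfies
$$Y_j=\max(Y_{j-1}+\chi_j,\;Y_{j-k}+m),\qquad j\ge k,$$
and $\mathbb EY_j/j\to\frac12+\theta$. The recursion is nonexpansive in the uniform norm, so this limit is the same for all bounded initial values.

Start it with $k$ increments drawn uniformly from $\Omega=\{\eta\in\{0,1\}^k:\sum_i\eta_i\ge m\}$, independently of the later bits. The subsequent increments are
$$\eta_j=\max(\chi_j,\;m-\eta_{j-1}-\dots-\eta_{j-k+1}).$$
The new bit is forced to be 1 if the previous $k-1$ bits sum to $m-1$, and is fair otherwise. Each step therefore resamples the oldest bit from its conditional law in $\Omega$ and rotates the coordinates. This preserves the uniform law on $\Omega$.

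Consequently, if $V$ is binomial with parameters $k$ and $\frac12$, then
$$k\theta=\mathbb E[V-k/2\mid V-k/2\ge d].$$
By the central limit theorem, $\sqrt k\,\theta/\sigma$ tends to the mean of a standard normal conditioned to exceed $-b$, which is $h(b)$. □

**Lemma II.3.** *Let $p\to\infty$, $n/p\to\infty$ and $T/p\to\tau\in[0,\infty)$. Then suitable shift schedules satisfy $\limsup C/(\sigma n\sqrt{2p})\le\rho(\tau)$.*

*Proof.* A backward walk from $j$ gains $\sum_{l<j}(\xi_l-\delta)$, except that it skips some disjoint windows and possibly one initial segment of length at most $k$. Skipping a window adds its value. Skipping the initial segment adds at most $d^++\max_{m\le k}|\xi_1+\dots+\xi_m|$. By (2) and Doob's inequality,
$$\mathbb ED_j\le(j-1)(\theta-\delta)+d^++2\sigma\sqrt k .$$
Since $\theta\ge\delta$, (1) gives
$$C\le(n-1)\big[(p+k)\theta-d\big]+(p+k)(d^++2\sigma\sqrt k). \tag{3}$$

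For $\tau>0$, fix $b$ and take $k=\lceil T+b\sigma\sqrt T\rceil$. By Lemma II.2, the right side of (3), divided by $\sigma n\sqrt p$, tends to $\sqrt\tau(b+h(b))+h(b)/\sqrt\tau$. Now optimize over $b$.

For $\tau=0$, fix $\varepsilon>0$ and take $k=\lceil T+\varepsilon\sqrt p\rceil=o(p)$. Let $M=\max_{m\le2k}|\xi_1+\dots+\xi_m|$. The Doob and Marcinkiewicz–Zygmund inequalities give $\mathbb EM^\nu=O(k^{\nu/2})$. By (2),
$$\theta\le\frac{q(2k)}k\le\frac2k\,\mathbb E(2M-\varepsilon\sqrt p)^+=O\big((k/p)^{\nu/2-1}p^{-1/2}\big)=o(p^{-1/2}).$$
So (3) is $(\varepsilon+o(1))n\sqrt p$. Let $\varepsilon\to0$ slowly. □

### B. Longer Lead Times

Let $\omega_{x,m}$, for $x,m\ge1$, be iid copies of $\xi_1$. For $\delta>0$ define
$$V_r(\delta)=\sup_{0=x_0\le\dots\le x_r}\;\sum_{m=1}^r\;\sum_{x_{m-1}<x\le x_m}(\omega_{x,m}-\delta).$$

**Lemma II.4.** *If $\delta>0$ and $j\le rk+1$, then $\mathbb ED_j\le\mathbb EV_r(\delta)$.*

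*Proof.* Suppose the $x$th service step of a backward walk comes after $m-1$ anchor steps. It gains $\xi_l-\delta$ with $l=j-x-(m-1)k\ge1$, and this forces $m\le r$. Give the cell $(x,m)$ the label $l$. Then $D_j$ is a maximum over some of the paths defining $V_r$, except that cells with equal labels share one weight.

No walk uses a label twice. Fix a label $l$ and condition on all other weights. The maximum has the form $\max(c_0,\max_v(c_v+\xi_l))$, where $v$ ranges over the cells labeled $l$. Since
$$\Pr\big(\max_v(c_v+\xi_l)\le z\big)=\min_v\Pr(c_v+\xi_l\le z)\ge\prod_v\Pr(c_v+\xi_l\le z),$$
giving these cells independent weights increases the maximum stochastically. Do this for one label after another. □

**Lemma II.5.** *As $\delta\downarrow0$:*

*(a) $\limsup\delta\,\mathbb EV_r(\delta)\le\sigma^2\mathbb E\Lambda_r/4$ for each fixed $r$;*

*(b) $\limsup\,\delta\sup_r\mathbb EV_r(\delta)/r\le\sigma^2$.*

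*Proof.* (a) First restrict to $x_r\le A\delta^{-2}$. By Donsker's theorem and Doob's inequality, $\delta$ times the expected restricted maximum converges to a number at most $\Psi(1,\dots,1)$, which is $\sigma^2\mathbb E\Lambda_r/4$ by (F2).

A path with $y<x_r\le2y$ has weight at most $M_y-\delta y$, where
$$M_y=2\sum_{m=1}^r\max_{x\le2y}|\omega_{1,m}+\dots+\omega_{x,m}|.$$
We have $\mathbb E(M_y-\delta y)^+\le\mathbb EM_y^\nu/(\delta y)^{\nu-1}=O(\delta^{1-\nu}y^{1-\nu/2})$. Summing over $y=2^iA\delta^{-2}$, $i\ge0$, shows that the remaining paths add $O(A^{1-\nu/2}/\delta)$. Let $A\to\infty$.

(b) By (F3) and the monotonicity of $g$, for each $\varepsilon>0$ there is a constant $c_\varepsilon$ such that
$$g(x,y)\le x+2(\sigma+\varepsilon)\sqrt{xy}+c_\varepsilon y\qquad\text{for all }x,y>0 .$$
Let $V$ be the maximum restricted to $x_r\le A$. Let $x^*$ be the endpoint of a maximizer, chosen by a fixed rule, and put $\bar x=\mathbb Ex^*$. Repeat the maximization in the next $r$ rows, starting after column $x^*$, and continue in this way. This produces iid copies of $(V,x^*)$.

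All the cells collected lie on one up-right path, and the weights $1+\omega_{x,m}$ are nonnegative. The law of large numbers therefore gives $\mathbb EV+(1+\delta)\bar x\le g(x,r)$ for every $x>\bar x$. Hence
$$\mathbb EV\le2(\sigma+\varepsilon)\sqrt{\bar xr}-\delta\bar x+c_\varepsilon r\le r\big[(\sigma+\varepsilon)^2/\delta+c_\varepsilon\big].$$
Let $A\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. □

## III. Arbitrary Warning Schedules

Fix any warning schedule, and set $K(1)=1$. Let $s_j=\mathbb ES_j$ and $Z_j=S_j-s_j$. Let $u_j$ be the expected wait of customer $j$, and let $\iota_j$ be the expected idle time just before job $j$, so that $s_j=s_{j-1}+1+\iota_j$. On every sample path,
$$Z_j-Z_i\ge\sum_{i\le l<j}\xi_l-\sum_{i<l\le j}\iota_l\qquad(i\le j), \tag{4}$$
$$Z_j-Z_{K(j)}\ge-u_j-1. \tag{5}$$
Inequality (4) holds because idle times are nonnegative. For (5), use $S_j\ge R_j$, and note that $\min(X_{K(j)},w_j)$ is either constant or nonnegative with mean at most 1.

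The K-mapping may be very irregular as a function of $j$. On the axis of *expected* time, however, it is nearly a translation by $T$, so we work on that axis.

Call $[s_j,s_j+1)$ the *slot* of job $j$. The slots are disjoint, and $s_n\ge n-1$. Let $\mathcal G$ be the part of $[0,s_n]$ outside all slots, and let $|\cdot|$ denote Lebesgue measure. On the slot of job $j$, put $J(t)=j$ and $u(t)=u_j$. Put $u(t)=0$ off the slots, and $J(t)=1$ for $t<0$. Then
$$C=\int u(t)\,dt+p\,|\mathcal G|. \tag{6}$$

### A. Test Networks

We consider sequences of instances and schedules with $p\to\infty$, and write $T'=T+p^{3/4}$.

**Definition III.1** (Test network)**.** *A test network consists of a fixed finite acyclic digraph, a fixed family $\Pi$ of directed paths with a common last vertex, and vertex offsets $t_v$ and an interval $\mathcal I$ that may depend on $p$. Each edge $e=(v,v')$ has one of two types.*

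- *A **service edge** has $(t_{v'}-t_v)/p\to\ell_e\in(0,\infty)$. The intervals $(t_v,t_{v'})$ of different service edges are disjoint.*
- *An **anchor edge** has $t_{v'}-t_v=T'$.*

*We require $\liminf|\mathcal I|/n>0$, and the following for all $U\in\mathcal I$. Every point $U+t_v$ is at most $n-1$. It is negative only if all edges at $v$ are outgoing anchor edges. The paths in $\Pi$ either share their first vertex or all start at negative points.*

Let $U$ be uniform on $\mathcal I$ and independent of the durations. Charge each edge $e=(v,v')$ the amount
$$y_e(U)=\begin{cases}p^{-1/2}\,\big|\mathcal G\cap[U+t_v,\,U+t_{v'}]\big|&\text{for a service edge,}\\ p^{-1/2}\,u(U+t_{v'})&\text{for an anchor edge.}\end{cases}$$

In the next lemma, the law of the durations may depend on $p$.

**Lemma III.2.** *Suppose the variances are bounded, and there is a Lévy process $\Xi$ such that $p^{-1/2}(\xi_1+\dots+\xi_m)$ converges in law to $\Xi(\ell)$ whenever $m/p\to\ell\in(0,\infty)$. Suppose also that $C=O(n\sqrt p)$ and that $\limsup\mathbb Ey_e(U)\le\bar y_e<\infty$ for every edge of a test network. Let the $G_e$ be independent, distributed as $\Xi(\ell_e)$ on service edges and equal to 0 on anchor edges. Then*
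$$\mathbb E\max_{\pi\in\Pi}\sum_{e\in\pi}(G_e-\bar y_e)\le0 .$$

*Proof.* Call a value of $U$ *good* if:

(i) no point $U+t_v$ lies in $\mathcal G$;

(ii) $y_e(U)\le p^{1/8}$ for every edge $e$;

(iii) $|\mathcal G\cap[U+t_v,\,U+t_v+p^{3/4}]|\le p^{3/8}$ for every vertex $v$.

By (6), $|\mathcal G|/|\mathcal I|=O(p^{-1/2})$. Fubini's theorem and Markov's inequality then show that $U$ is good with probability $1-O(p^{-1/8})$. Fix a good value of $U$. All estimates below are uniform over good values.

**Service edges.** Let $i=J(U+t_v)$ and $j=J(U+t_{v'})$. By (i) and (4),
$$p^{-1/2}(Z_j-Z_i)\ge G'_e-y_e(U),\qquad G'_e:=p^{-1/2}\sum_{i\le l<j}\xi_l .$$
By (ii), the sum has $\ell_ep+o(p)$ terms. Different service edges use disjoint sets of indices, so the $G'_e$ are independent. They converge in law to the $G_e$ and have bounded second moments. Hence they also converge in the $L^1$ Wasserstein distance.

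**Anchor edges.** Let $t=U+t_{v'}$, $j=J(t)$ and $i=J(t-T')$. By (ii), $u_j+2<p^{3/4}$ for large $p$.

If $K(j)=1$, then $t<s_j+1\le T+u_j+2<T'$. So $i=1=K(j)$.

If $K(j)>1$, then $s_j-s_{K(j)}-T-u_j\in[0,1]$, which gives $t-T'<s_{K(j)}\le t-T$. So $i<K(j)\le i+p^{3/4}+1$. By (iii), the expected idle time between jobs $i$ and $K(j)$ is at most $p^{3/8}$.

In both cases, apply (4) from $i$ to $K(j)$ and then apply (5). The result is
$$p^{-1/2}(Z_j-Z_i)\ge-y_e(U)-\varepsilon_e,\qquad\mathbb E|\varepsilon_e|=O(p^{-1/8}).$$
Put $G'_e=0$ on these edges.

**Averaging.** Add the edge inequalities along a path $\pi\in\Pi$. The left side telescopes to a random variable that has mean zero and does not depend on $\pi$. Maximizing over $\pi$ and taking expectations over the durations gives
$$\mathbb E\max_{\pi}\sum_{e\in\pi}\big(G'_e-y_e(U)\big)\le o(1).$$

Define $F(y)=\mathbb E\max_\pi\sum_{e\in\pi}(G_e-y_e)$. The maximum is 1-Lipschitz in each $G_e$, so $F(y(U))\le o(1)$ for good $U$. Since $F$ is convex, Jensen's inequality gives $F(\mathbb E[y(U)\mid\text{good}])\le o(1)$.

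The charges are nonnegative, so $\mathbb E[y_e(U)\mid\text{good}]\le\bar y_e+o(1)$. Finally, $F$ is continuous and nonincreasing in each coordinate. Thus $F(\bar y)\le0$. □

### B. Lower Bounds on the Cost

**Lemma III.3.** *Assume (H) and let $p\to\infty$. For every sequence of warning schedules, $\liminf C/(\sigma n\sqrt p)$ is at least*

*(a) $\sqrt2\rho(\tau)$, if $T/p\to\tau\in(0,\infty)$ and $n/p\to\infty$;*

*(b) $2$, if $T/p\to\infty$ and $n/T\to\infty$;*

*(c) $\sqrt{\mathbb E\Lambda_r/r}$, if $T/p\to\infty$ and $n/T$ tends to a positive integer $r$.*

*Proof.* Here $\Xi=\sigma B_1$. We may pass to a subsequence on which the lower limit is attained and finite, and on which
$$\sqrt p\,|\mathcal G|/n\to a,\qquad\frac1{n\sqrt p}\int u\to c .$$
By (6), $C/(n\sqrt p)\to a+c$.

In (a) and (b), take $\mathcal I=[0,\,n-1-\max_vt_v]$, so that $|\mathcal I|\sim n$. By Fubini's theorem, we may use $\bar y_e=a\ell_e$ on service edges and $\bar y_e=c$ on anchor edges.

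(a) Fix integers $A$ and $N$. Use vertices $i=0,\dots,AN$ with offsets $iT'/N$, service edges $i\to i+1$, and anchor edges $i\to i+N$. Let $\Pi$ be the set of all paths from 0 to $AN$.

A path has weight $\Xi(A\tau)-aA\tau$, plus one term for each interval of length $\tau$ that it skips. That term is $a\tau-c$ minus the increment of $\Xi$ over the interval. Put $b=(c-a\tau)/(\sigma\sqrt\tau)$. Apply Lemma III.2 and let $N\to\infty$, using Brownian scaling and dominated convergence. This gives
$$\sigma\sqrt\tau\,\mathbb EP_b(A)\le aA\tau .$$
Letting $A\to\infty$ in Lemma II.2 yields $a\ge\sigma h(b)/\sqrt\tau$. It follows that $c=a\tau+b\sigma\sqrt\tau\ge\sigma\sqrt\tau(b+h(b))$. Add these two bounds.

(b) Use a *grid* with rows $m=1,\dots,M$, columns $i=0,\dots,N$, and offsets
$$(m-1)T'+ipt/N,$$
where $t>0$ is fixed. Service edges join consecutive vertices of a row, and anchor edges join consecutive vertices of a column. The service intervals are disjoint for large $p$, because $T/p\to\infty$. Let $\Pi$ be the set of all paths from $(1,0)$ to $(M,N)$.

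Take $t=M$, apply Lemma III.2, and let $N\to\infty$. This gives $\sigma\mathbb EL_M(M)\le(a+c)M$. By (F1), $a+c\ge2\sigma$.

(c) Let $\mathcal T_m=[(m-1)T,\,mT)$ for $m=1,\dots,r$. Along a further subsequence,
$$\sqrt p\,|\mathcal G\cap\mathcal T_m|/T\to a_m,\qquad\frac1{T\sqrt p}\int_{\mathcal T_m}u\to c_m .$$
Then $a+c\ge\frac1r\sum_m(a_m+c_m)$.

Use the grid with $M=r$, and add a row $m=0$ that has only outgoing anchor edges. Let $\Pi$ be the set of all paths from row 0 to $(r,N)$. Take $\mathcal I=[0,(1-\varepsilon_p)T]$, where $\varepsilon_p\to0$ slowly. Then the points of row 0 are negative, and the points of row $m\ge1$ lie in $\mathcal T_m\cap[0,n-1]$. We may therefore use $\bar y_e=a_m\ell_e$ on the service edges of row $m$, and $\bar y_e=c_m$ on the anchor edges entering it.

Every path enters each of the rows $1,\dots,r$ exactly once. Apply Lemma III.2, read the paths backward, and let $N\to\infty$ and then $t\to\infty$. This gives
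$$\Psi(a_r,\dots,a_1)\le\sum_mc_m .$$
Each $a_m$ is positive, since otherwise the left side would be infinite. The function $\Psi$ is convex, being an expected supremum of affine functions, and it is symmetric by (F2). With $\bar a=\frac1r\sum_m a_m$, we obtain $\sum_mc_m\ge\Psi(\bar a,\dots,\bar a)$. Hence
$$a+c\ge\bar a+\frac{\sigma^2\mathbb E\Lambda_r}{4r\bar a}\ge\sigma\sqrt{\mathbb E\Lambda_r/r}.\qquad\square$$

## IV. The Price of Anchoring

We first record the static benchmark, which is the familiar heavy-traffic formula.

**Lemma IV.1.** *For every law with finite variance, $OPT_{static}\le\sigma\sqrt{2p}\,(n+p/2)$. Under (H), if $p\to\infty$ and $n/p\to\infty$, then $OPT_{static}\sim\sigma n\sqrt{2p}$.*

*Proof.* The case $\sigma=0$ is trivial. Otherwise, space the appointments $1+\delta$ apart. Kingman's bound [9] shows that every expected wait is at most $\sigma^2/(2\delta)$. The expected total idle time is $(n-1)\delta$ plus the last expected wait. Thus $C\le np\delta+(n+p)\sigma^2/(2\delta)$. Take $\delta=\sigma/\sqrt{2p}$.

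Conversely, a static schedule of cost $O(n\sqrt p)$ has $s_n\sim n$ and $R_j\le s_n$. It coincides with the warning schedule that has lead time $s_n$, $K\equiv1$ and $w_j=R_j-s_n$. Apply Lemma III.3(c) with $r=1$, where $\mathbb E\Lambda_1=2$. □

### A. Long Sessions

**Theorem 1.** *Assume (H). Let $p\to\infty$, $n/(T+p)\to\infty$ and $T/p\to\tau\in[0,\infty]$. Then*
$$\frac{OPT_{dynamic}}{OPT_{static}}\to\rho(\tau),$$
*and shift schedules attain this limit. The function $\rho$ is continuous and strictly increasing on $[0,\infty]$. In particular, $\rho(\tau^*)=1$ for exactly one $\tau^*$.*

*Proof.* The lower bound is trivial for $\tau=0$, and otherwise follows from Lemmas III.3(a), III.3(b) and IV.1. For $\tau<\infty$, the upper bound is Lemma II.3.

For $\tau=\infty$, take $k=\lfloor T/(1+\sigma/\sqrt p)\rfloor$, so that $\delta\sim\sigma/\sqrt p$. By (1) and Lemmas II.4 and II.5(b),
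$$C\le np\delta+(p+k)\lceil n/k\rceil\,\frac{\sigma^2+o(1)}\delta=(2+o(1))\,\sigma n\sqrt p .$$

It remains to study $\rho$. Put $f=b+h>0$ and $v=f'$. Then $h'=-hf$, $v=1-hf$ and $v'=h(f^2-v)$. Sampford's inequalities [14] state that $0<v<1$ and $v'>0$. Also, $v$ tends to 0 at $-\infty$ and to 1 at $+\infty$. So the infimum defining $\rho(\tau)$ is attained at the unique point $b_\tau$ with $v(b_\tau)=1/(1+\tau)$.

At that point $\tau=hf/v$, and hence
$$2\sqrt2\,\tau^{3/2}\rho'(\tau)=\tau f-h=v'/v>0 .$$
Taking $b=\tau^{-1/4}$ shows that $\rho(\tau)\to0$ as $\tau\to0$. The AM–GM inequality at $b_\tau$ gives $\rho(\tau)\ge\sqrt{2\tau/(1+\tau)}$. Choosing $b$ with $h/f=\tau$ gives $\rho(\tau)\le\sqrt{2hf}<\sqrt2$. Thus $\rho(\tau)\to\sqrt2$ as $\tau\to\infty$. □

The table evaluates these formulas. It shows that $\tau^*\approx0.698$.

| $\tau$ | 0.128 | 0.588 | 0.698 | 1.752 | 4.023 | 7.751 |
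|---|---|---|---|---|---|---|
| $b_\tau$ | 2 | 1 | 0.862 | 0 | −1 | −2 |
| $\rho(\tau)$ | 0.629 | 0.963 | 1.000 | 1.173 | 1.282 | 1.337 |

In the original units, $\tau$ is the limit of $T/(\mu p)$. For $0<\tau<\infty$, an asymptotically optimal schedule is the shift with
$$k=\Big\lceil\frac T\mu+b_\tau\frac\sigma\mu\sqrt{\frac T\mu}\,\Big\rceil .$$

### B. Sessions of $r$ Lead Times

**Theorem 2.** *Assume (H). Let $p\to\infty$, $T/p\to\infty$ and $n/T\to r$, where $r$ is a positive integer. Then*
$$\frac{OPT_{dynamic}}{OPT_{static}}\to\kappa_r:=\sqrt{\frac{\mathbb E\Lambda_r}{2r}},$$
*and shift schedules attain this limit. Moreover, $\kappa_1=1$, $\kappa_2=\sqrt5/2$, $\kappa_r>1$ for all $r\ge2$, and $\kappa_r\to\sqrt2$ as $r\to\infty$.*

*Proof.* The lower bound follows from Lemmas III.3(c) and IV.1.

For the upper bound, let $\delta_0=\sigma\sqrt{\mathbb E\Lambda_r/(4rp)}$ and $k=\lfloor T/(1+\delta_0)\rfloor$. Then $\delta\sim\delta_0$ and $n=rk+o(k)$. All but $o(k)$ terms of the sum in (1) have $j\le rk+1$. By Lemmas II.4 and II.5(a), each of the remaining terms, and also $\mathbb ED_n$, is at most $\mathbb EV_{r+1}(\delta)=O(\sqrt p)$. The same lemmas now give
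$$C\le np\delta+\frac{k\sigma^2\mathbb E\Lambda_r}{4\delta}+o(n\sqrt p)=(1+o(1))\,\sigma n\sqrt{p\,\mathbb E\Lambda_r/r}.$$

By [5, Eq. (7)], $\Lambda_2/4$ has the law of $e_1+\max(e_2,e_3)$, where the $e_i$ are independent exponentials of rate 2. So $\mathbb E\Lambda_2=5$. Concatenating maximizing paths in (F2) shows that $\mathbb E\Lambda_r$ is superadditive in $r$. Hence $\mathbb E\Lambda_r\ge5+2(r-2)>2r$ for $r\ge2$. The last claim is the standard Wishart limit $\mathbb E\Lambda_r/r\to4$. □

### C. The Worst Case

One might expect $\sqrt2$ to bound the ratio for every distribution. In fact no constant does.

**Theorem 3.** *For every $\Gamma$, there is an instance with continuous iid durations of mean 1 and variance at most 1 for which $OPT_{dynamic}>\Gamma\cdot OPT_{static}$.*

*Proof.* Ganguly, Ginsburg and Nam [6, Theorem 5] proved that there is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2<\infty$ and the following property. If $\mathcal L_M$ is the largest weight of an up-right path in an $M\times M$ box of iid copies of $\zeta$, then $\mathcal L_M/M\to\infty$ almost surely. By Fatou's lemma, $\mathbb E\mathcal L_M/M\to\infty$. Rescale so that $\mathbb E\zeta^2=1$.

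For large integers $p$, take $T=p^2$, $n=p^3$, and
$$X=1+\sqrt p\,\zeta\chi-\frac{\mathbb E\zeta}{\sqrt p}+\frac\upsilon p .$$
Here $\chi$ is Bernoulli with mean $1/p$, $\upsilon$ is uniform on $[-1,1]$, and $\zeta,\chi,\upsilon$ are independent. For large $p$, the variable $X$ is nonnegative and continuous, with mean 1 and variance at most 1. By Lemma IV.1, $OPT_{static}=O(n\sqrt p)$. It therefore suffices to show that $OPT_{dynamic}/(n\sqrt p)\to\infty$.

Suppose not. Then some subsequence of warning schedules has cost $O(n\sqrt p)$, with finite limits $a$ and $c$ as in the proof of Lemma III.3. The hypothesis of Lemma III.2 holds with $\Xi$ a compensated compound Poisson process of rate 1 and jump law $\zeta$. Apply that lemma to the grid of Lemma III.3(b) with $N=t=M$, so that every $\ell_e$ equals 1.

On a service edge, $G_e+\mathbb E\zeta\ge\zeta_e\mathbf 1_e$. Here $\zeta_e$ is a copy of $\zeta$, representing the first jump, and $\mathbf 1_e$ is the independent indicator that a jump occurs. Let $H_M$ be the largest sum of the $\zeta_e$ along a path. Choosing the path that attains $H_M$, and using $\mathbb E\zeta\le1$, we obtain
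$$(1-\exp(-1))\,\mathbb EH_M\le(a+c+1)M\qquad\text{for every }M .$$

On the other hand, $H_M$ is the largest weight of a selection from an $M\times M$ box that takes one cell per column, in nondecreasing rows. Every up-right path is covered by one such selection together with one transposed selection. Hence $\mathbb E\mathcal L_M\le2\,\mathbb EH_M=O(M)$, a contradiction. □

## V. Conclusion

Anchoring appointments to earlier jobs has a cost that no choice of K-mapping or warning times removes. For a fixed iid law satisfying (H), with no overtime cost and idle time much more expensive than waiting, we determined the resulting cost ratio in two settings: long sessions, and sessions lasting a whole number of long lead times. In long sessions, warnings are better than static appointments up to a lead time of about $0.698\,\mu p$ and worse beyond it. Over all distributions, the loss is unbounded.

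These results are asymptotic, and they do not predict the outcome for the short operating room lists studied in [4]. It remains open to locate the break-even point for a fixed $p$, and to find how fast the worst-case ratio grows with $n$.
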